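\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Extrapolating Wasserstein Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein discriminator can tell a sample from its own distribution until the empirical measure has converged. The learning curve $m\mapsto \bbE W_p(\bbP,\hat\bbP^m)$ therefore says how much data is needed to keep the discriminator from winning. Zhu, Jiao and Tse proposed to measure this curve on the $n$ available samples and extend it to larger sample sizes. We show that in a general metric space such a forecast can exceed $n$ by an \emph{iterated logarithm}, and by no more.
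\begin{itemize}
\item Construction: in every metric space of diameter one, the $W_1$ curve can be forecast within $\eps$ up to $m=n\log^{(h)}n$, where the logarithm is applied $h=O(\eps^{-6})$ times. No assumption on dimension or on the distribution is needed.
\item Limits: no method reaches $m=n\log^{(h)}n$ with $h=\lfloor\frac13\log(1/\eps)\rfloor$. In particular, the $n\log n$ horizon of the unseen species problem fails for optimal transport.
\item Estimation: the sample complexity of estimating the Wasserstein distance on an $N$-point metric space is likewise $N$ divided by an iterated logarithm. This improves both the $O(N)$ plug-in upper bound and the $\Omega(N/\log N)$ lower bound.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Wasserstein GANs~\cite{wgan} compare a generator with the empirical measure of the data. In high dimension that measure converges slowly, and with too few samples the discriminator defeats even the true distribution~\cite{arora}. The speed of convergence depends on the unknown distribution. Zhu, Jiao and Tse~\cite[Section 3.7]{zjt} therefore asked that the required sample size be \emph{predicted} from the samples themselves. Their matching method transports one half of the sample to the other, and they prove that this recovers the learning curve within a factor of two at sample sizes below $n/2$. For larger sizes they fit a power law. That step has no guarantee, although it is the one needed to decide whether to collect more data, and curve fitting is known to be unstable in other learning problems~\cite{left}. For discrete data there is a complete theory: the number of unseen species can be predicted up to order $n\log n$ samples and no further~\cite{gt,osw,vv16}. We develop the corresponding theory for optimal transport, where the answer turns out to be different.

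\subsection{Main contributions}

\begin{itemize}
\item \textbf{Formulation}: we bound the forecasting horizon for $W_p$ above and below by $n$ times an iterated logarithm of $n$ (Theorem~\ref{thm:main}). We obtain the analogous two-sided bound for estimating the distance between two distributions (Theorem~\ref{thm:emd}).
\item \textbf{Construction}: we show that the maximum weight of a matching in any $N$-vertex bipartite graph can be estimated within $\eps N$ from a random induced subgraph on $o(N)$ vertices (Theorem~\ref{thm:upper}).
\item \textbf{Limits}: we construct graphs in which the matching number of a hidden vertex set is invisible to marginals of very high order (Theorem~\ref{thm:order}). Nesting these graphs shows that the iterated logarithm is unavoidable (Theorem~\ref{thm:lower}).
\end{itemize}

\medskip
\noindent{\bf Organization of paper.}
Section~\ref{sec:form} defines the problem and states the two statistical theorems. Section~\ref{sec:upper} builds the estimator, and Section~\ref{sec:lower} builds the hard instances. Proofs are in Appendix~\ref{app:proofs}.

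\medskip
\noindent{\bf Notations.}
We write $\hat\bbP^m$ for the empirical measure of $m$ independent samples from $\bbP$. Logarithms are natural, and $\log^{(h)}$ and $\exp^{(h)}$ denote $h$-fold compositions. For a graph $\Gamma$, we write $\Gamma[U]$ for the subgraph induced on $U$, $\nu(\Gamma)$ for the size of a maximum matching, and $B(v,r)$ for the set of vertices within graph distance $r$ of $v$. A \emph{$\rho$-sample} contains each vertex independently with probability $\rho$. The letter $C$ denotes a universal constant that may change from line to line.

\section{Formulation of Forecasting}\label{sec:form}

\subsection{The forecasting horizon}

Fix $p\geq1$. For a distribution $\bbP$ on a Polish metric space of diameter at most one, the learning curve is
\begin{align}
\mathcal{L}_m(\bbP)=\bbE\, W_p(\bbP,\hat\bbP^m).
\end{align}

\begin{definition}[Feasible forecast]
The triple $(n,m,\eps)$ is \emph{feasible} if every such space admits an estimator that, for every $\bbP$, takes $n$ samples from $\bbP$ and returns $\mathcal{L}_m(\bbP)$ within $\eps$ with probability at least $2/3$. The estimator may be randomized.
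\end{definition}

\begin{theorem}\label{thm:main}
There are $C_p,\eps_p>0$ such that the following holds for $0<\eps<\eps_p$ and $n\geq n_0(\eps,p)$.
\begin{enumerate}
\item If $n\leq m\leq n\log^{(h)}n$ with $h=\lceil C_p\eps^{-6p}\rceil$, then $(n,m,\eps)$ is feasible. One estimator works for all spaces, and it reads only the pairwise distances between the samples.
\item If $m\geq n\log^{(h)}n$ with $h=\lfloor\frac13\log(1/\eps)\rfloor$, then $(n,m,\eps)$ is not feasible.
\end{enumerate}
\end{theorem}

Thus forecasts with vanishing error exist for some sequence $m/n\to\infty$, but any such ratio must grow more slowly than \emph{every} fixed iterate of the logarithm. The proof is given in Appendix~\ref{app:main}.

\begin{remark}
The factor-two guarantee of~\cite[Theorem 10]{zjt} holds for every convex pseudometric. Theorem~\ref{thm:main}(1) does not. On $\mathbb{F}_2^{2m}$ take $L(\bbP,\bbQ)=\sup_H|\bbP(H)-\bbQ(H)|$, where $H$ ranges over linear subspaces. For the uniform law, $L(\bbP,\hat\bbP^m)\geq1-2^{-m}$. For the uniform law on a random subspace of dimension $2n$, the VC inequality gives $\bbE L(\bbP,\hat\bbP^m)\leq C\sqrt{n/m}$. In both cases $n$ samples form, up to $o(1)$ in total variation, a uniformly random linearly independent tuple. So for general discriminator classes, forecasting already fails at a constant multiple of $n$.
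\end{remark}

\subsection{Estimating the distance}

Let $n^*(N,\eps)$ be the least $n$ such that, on every metric space with at most $N$ points and diameter at most one, $W_1(\bbP,\bbQ)$ can be estimated within $\eps$ with probability $2/3$ from $n$ samples of each distribution. The metric is known to the estimator.

\begin{theorem}\label{thm:emd}
For all sufficiently small $\eps$ and all $N\geq N_0(\eps)$,
\begin{align}
\frac{N}{\log^{(\lfloor\frac13\log(1/\eps)\rfloor)}N}\ \leq\ n^*(N,\eps)\ \leq\ \frac{N}{\log^{(\lceil C\eps^{-6}\rceil)}N}.
\end{align}
\end{theorem}

\begin{remark}
For the discrete metric, $W_1$ is total variation, and the answer at fixed $\eps$ is $\Theta(N/\log N)$~\cite{vv11,jhw}. Euclidean spaces are studied in~\cite{doba,nwr}. For arbitrary metrics, the best earlier bounds known to us are that lower bound and the $O(N)$ bound of the plug-in estimator. Theorem~\ref{thm:emd} shows that neither is tight. The algorithms of~\cite{bks,br} approximate matchings and transport costs while reading few \emph{pairs} of points, but they choose those pairs adaptively among all the points.
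\end{remark}

The proof is given in Appendix~\ref{app:emd}. Both theorems are asymptotic statements at fixed accuracy, and our estimator is not meant for practical use. Two questions remain open. We locate the number of logarithms only between order $\log(1/\eps)$ and a power of $1/\eps$. Also, our hard spaces are finite, and so embed in $([0,1]^d,\ell_\infty)$, but we do not know whether high-dimensional Euclidean space is equally hard.

\section{Construction of Forecasts}\label{sec:upper}

Transport between two samples of equal size is an assignment problem. We regard the future sample as a weighted bipartite graph, of which the present sample is a small random part. Let $V=V_1\sqcup V_2$ have $N$ vertices, let $w:V_1\times V_2\to[0,1]$, and let $\nu(w)$ be the maximum weight of a matching.

\begin{theorem}\label{thm:upper}
Let $0<\eps<1/2$, $t\geq1$ and $N\geq\exp^{(\lceil C\eps^{-6}\rceil)}(t)$. There is a random set of at most $N/t$ vertices, chosen without looking at $w$, and an estimator $\hat\nu$ that reads only the weights inside this set, such that for every $w$,
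\begin{align}
\Pr\big(|\hat\nu-\nu(w)|\leq\eps N\big)\geq0.9.
\end{align}
\end{theorem}

\subsection{The naive algorithm}

One could solve the assignment problem on a $\rho$-sample and rescale. But sampling shrinks the matching number of a complete bipartite graph by the factor $\rho$, and that of a union of disjoint edges by $\rho^2$. No single rescaling handles both. Estimating the frequencies of small neighborhoods is also insufficient, because they do not determine the matching number when degrees are large~\cite{kmnt}.

We instead learn a \emph{sparse} graph $\Gamma\subset V_1\times V_2$ that carries a nearly optimal matching, and then estimate local statistics of $\Gamma$. The graph is defined on all of $V$, including the vertices that we never see. It is built so that we can decide whether $uv\in\Gamma$ whenever $u$ and $v$ have both been sampled. In the rest of this section $1/\eps\geq3$ is an integer and $\gamma=\eps^3/234$.

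\subsection{Local statistics}

A \emph{rule} $\phi$ assigns a number in $[0,1]$ to each rooted weighted bipartite graph. Given $\Gamma$ and integers $r,k\geq2$, let $\phi(v)$ be the value of the rule on $\Gamma[B(v,r)]$ rooted at $v$ if $|B(v,r)|\leq k$, and let $\phi(v)=0$ otherwise.

\begin{lemma}\label{lem:local}
Let $\rho,\beta\in(0,1/2]$ and let $S$ be a $\rho$-sample. There are estimators $\hat\phi(v)$, computable from the weighted graph $\Gamma[S]$, such that for every $\Gamma$ and $v$, the value $\hat\phi(v)$ depends on $S$ only through $S\cap B(v,r)$, and
\begin{align}
|\bbE\hat\phi(v)-\phi(v)|\leq\beta,\qquad |\hat\phi(v)|\leq M:=\exp\big((k/(\rho\beta))^C\big).
\end{align}
\end{lemma}

This is a graph version of the smoothed Good--Toulmin estimator~\cite{gt,osw}. Smoothing was used for subgraph sampling in~\cite{kw}. What we need from it is a bias bound at every vertex, with no assumption on degrees.

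\subsection{Regularized potentials}

Let $F(y)=\sum_v(y_v+\eps y_v^2)$ and consider the regularized dual of the assignment problem on $\Gamma$:
\begin{align}
\Phi(\Gamma)=\min\big\{F(y):\ y\in[0,1]^V,\ y_u+y_v\geq w_{uv}\text{ for all }uv\in\Gamma\big\}.
\end{align}
Denote the minimizer by $y^\Gamma$. We have $0\leq\Phi\leq2N$, and strong convexity gives
\begin{align}\label{eq:strong}
F(z)\geq\Phi(\Gamma)+\eps\|z-y^\Gamma\|_2^2\qquad\text{for every $z$ feasible for $\Gamma$.}
\end{align}
Call $\Gamma$ \emph{$D$-tame} if $\sum_v e^{\deg(v)/D}\leq DN$. On a tame graph, the potentials are nearly local.

\begin{lemma}\label{lem:potential}
For every $D\geq1/\gamma$ there are $r\leq D^C$, $1\leq b\leq\exp(D^C)$ and a rule $\tilde y$ with the following property, where $k=\lceil2b/\gamma\rceil$. For every $D$-tame $\Gamma$, we have $\sum_v|B(v,2r)|\leq bN$, and the set
\begin{align}
Z=\big\{v:\ |B(v,r)|>k\ \text{ or }\ |\tilde y(v)-y_v^\Gamma|>\eps/2\big\}
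\end{align}
has at most $\gamma N$ elements.
\end{lemma}

\subsection{Peeling with noisy labels}

If $\Gamma$ misses much of the optimal matching, then many disjoint heavy edges join vertices of low potential. We want to add such edges while keeping $\Gamma$ tame. The difficulty is that the set $U$ of low-potential vertices is hidden: for each vertex we have only the very noisy label from Lemma~\ref{lem:local}.

The following procedure takes a set $E\subset V_1\times V_2$ of candidate edges, labels $\hat\phi(v)$, and an integer $1\leq i_0\leq I:=\lceil\log_2N\rceil$. Start with $A_I=V$, and give each vertex $x$ two counters $\hat\Lambda(x)=\hat\Lambda^U(x)=0$. For $i=I,I-1,\ldots,i_0$:
\begin{enumerate}
\item Draw a fresh $2^{-i/2}$-sample $R_i$. Its elements are called \emph{roots}.
\item For each $x\in A_i$ and each $v\in R_i\cap A_i$ adjacent to $x$ in $E$, add $2^{-i/2}$ to $\hat\Lambda(x)$ and $2^{-i/2}\hat\phi(v)$ to $\hat\Lambda^U(x)$.
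\item Set $A_{i-1}=\{x\in A_i:\hat\Lambda(x)<1/\gamma\text{ and }\hat\Lambda^U(x)<1\}$. The other vertices of $A_i$ are \emph{removed}.
\end{enumerate}
Finally, put
\begin{align}
K(x,v)=\one\{xv\in E\}\sum_{i=i_0}^I2^{-i}\,\one\{x,v\in A_i\},
\end{align}
and let $E'$ contain each edge independently with probability $\min\{1,2^{i_0}K(x,v)\}$.

\begin{lemma}\label{lem:peel}
Fix $\Gamma$, $E$ and a $\{0,1\}$-valued rule $\phi$, and let $U=\{v:\phi(v)=1\}$. Take the labels from Lemma~\ref{lem:local} with $\beta=\gamma^2/45$.
\begin{enumerate}
\item For every $x$, we have $\bbE\exp\big(\gamma2^{-i_0}\deg_{E'}(x)/48\big)\leq2$.
\item If $\sum_v|B(v,2r)|\leq bN$ in $\Gamma$ and $2^{i_0/2}\geq CbM^2/\gamma^4$, then
\begin{align}
\bbE\,\nu(E'[U])\geq\frac{\nu(E[U])-19\gamma N}{97}.
\end{align}
\end{enumerate}
\end{lemma}

The estimator of Theorem~\ref{thm:upper} repeats this step. By~\eqref{eq:strong}, each round raises $\Phi$ by $\Omega(\eps^6N)$ on average until $\Gamma$ is nearly optimal. Each round also costs three exponentials in the tameness parameter, and this produces the iterated logarithm. The details are in Appendix~\ref{app:upper}.

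\begin{remark}
Peeling by degree is due to Parnas and Ron~\cite{pr}, and versions driven by samples appear in~\cite{czumaj,ggkmr,kmnt}. Boosting a constant-factor matching routine to a nearly optimal one is also a known idea~\cite{mcgregor,bks}. In those works the algorithm can query any vertex or edge, or samples edges from the whole graph. Here almost all vertices stay unseen, and the potentials are unknown even at the vertices that are seen.
\end{remark}

\section{Limits of Forecasting}\label{sec:lower}

\subsection{Switches}

The hard instances consist of a known graph and a hidden set of vertices.

\begin{definition}[Switch]
A \emph{switch} of size $g$ is a bipartite graph $(X,Y,E)$ with $|X|=|Y|=g$, together with two laws, called states $0$ and $1$, of a pair of sets $A\subset X$, $B\subset Y$. Both sets have the same fixed size $a\geq1$ in both states, and their vertices are called \emph{active}. Write $\nu=\nu(E[A\cup B])$, and write $\bbE_0,\bbE_1$ for expectation in the two states.
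\begin{enumerate}
\item The \emph{density} is $a/g$, and the \emph{gap} is $(\bbE_1\nu-\bbE_0\nu)/a$.
\item The switch is \emph{$\eta$-sharp} if $\bbE_0\nu\leq\eta a$ and $\bbE_1\nu\geq(1-\eta)a$.
\item It has \emph{order} $k$ if the activity pattern on any set of fewer than $k$ vertices has the same law in both states.
\item Its \emph{leak at rate $\rho$} is the total variation distance between the two states when we observe a $\rho$-sample of $X\cup Y$ and learn which of its vertices are active.
\end{enumerate}
\end{definition}

Order is the notion of bounded indistinguishability from~\cite{bivw}. The \emph{basic switch} consists of two disjoint edges. One vertex of $X$ is activated uniformly at random. In state $1$ its neighbor is also activated, and in state $0$ the other vertex of $Y$ is. This switch has size $2$, density $1/2$ and order $2$, and it is $0$-sharp.

\subsection{Composition and boosting}

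One switch can simulate the activity of a vertex in another. Designate a set $\Pi\subset X$ of \emph{ports}. Let $\kappa$ be the largest number of active ports left unmatched by a maximum matching of $E[A\cup B]$. For an integer $s\geq1$, we say that the switch \emph{supplies $s$ with error $\zeta$} if
\begin{align}
\bbE_0|\kappa-s|\leq\zeta s,\qquad\bbE_1\kappa\leq\zeta s.
\end{align}
An $\eta$-sharp switch with $\Pi=X$ supplies $a$ with error $\eta$.

The \emph{composition} $\cS\circ\cS'$ has one copy of the inner switch $\cS'$ for each vertex $u$ of the outer switch $\cS$. For each outer edge $uv$, all ports of copy $u$ are joined to all ports of copy $v$. The two sides are exchanged in the copies with $u\in Y$, so the result is bipartite. Its ports are those of the copies with $u\in X$. To draw a state of the composition, draw that state of $\cS$. Then, independently, draw copy $u$ from state $0$ if $u$ is active and from state $1$ if it is not.

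\begin{lemma}[Composition]\label{lem:compose}
Let $\cS$ be $\eta$-sharp with parameters $g,a$ and order $k$. Let $\cS'$ have parameters $g',a'$ and order $k'$, and supply $s$ with error $\zeta$. Then $\cS\circ\cS'$ has parameters $2gg',2ga'$ and order $kk'$. It supplies $as$ with error $\zeta^*=\eta+2\zeta g/a$, and it satisfies
\begin{align}
\bbE_1\nu-\bbE_0\nu\geq(1-2\zeta^*)as.
\end{align}
If $\cS'$ has leak at most $\tau\leq1$ at rate $\rho$, then $\cS\circ\cS'$ has leak at most $(2g\tau)^k$ at rate $\rho$.
\end{lemma}

Composition multiplies orders but shrinks the gap. The next lemma restores the gap at a polynomial cost in size.

\begin{lemma}[Boosting]\label{lem:boost}
For all $\delta,\eta>0$ there is $C(\delta,\eta)$ with the following property. From any switch of size $g$, order $k$, density in $[1/9,1/2]$ and gap at least $\delta$, one can build an $\eta$-sharp switch of size at most $g^{C(\delta,\eta)}$, order $k$ and density in $[1/9,1/2]$.
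\end{lemma}

Alternating the two lemmas squares the order, while the logarithm of the size grows only by a constant factor.

\begin{theorem}\label{thm:order}
There is a universal $c>0$ such that, for every $\eta>0$ and $G\geq G_0(\eta)$, there is an $\eta$-sharp switch of size at most $G$, density in $[1/9,1/2]$ and order at least $\exp((\log G)^c)$.
\end{theorem}

\subsection{Hiding a matching}

Boosting preserves order but not leak, so the final construction uses composition alone. Suppose that the inner switch has leak $e^{-L}$. We can then afford an outer switch of size $e^{L/4}$, and by Theorem~\ref{thm:order} the composition has leak about $\exp(-\exp(L^c))$. Each level thus gains an exponential and loses only a constant factor in the gap.

\begin{theorem}\label{thm:lower}
Fix an integer $R\geq2$ and a constant $Q\geq1$. As $N\to\infty$, there are switches of density $1/2$ and size $g$, with $(1-o(1))N\leq g\leq N$, such that:
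\begin{enumerate}
\item the gap is at least $18^{-R}/2$, and in each state $\nu/a$ is within $o(1)$ of its mean with probability $1-o(1)$;
\item the leak at rate $Q/\log^{(R-1)}N$ is $o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The alternation of composition and gap amplification follows the pattern of Dinur's proof of the PCP theorem~\cite{dinur}. The second half of Lemma~\ref{lem:boost} packs many induced copies of one graph into another, in the spirit of Ruzsa--Szemer\'edi graphs~\cite{rs}. The conclusion resembles Gowers' tower-type bound for the regularity lemma~\cite{gowers}, although the constructions are different.
\end{remark}

\appendix

\section{Definition of Terms}\label{app:def}

\begin{definition}[Transport cost]
For a metric $d$, let $\mathcal{T}(\bbP,\bbQ)=\inf\bbE\, d(X,Y)^p$, the infimum being over couplings of $\bbP$ and $\bbQ$. Then $W_p=\mathcal{T}^{1/p}$.
\end{definition}

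When $d\leq1$, changing one argument changes $\mathcal{T}$ by at most the total variation of the change. By the Efron--Stein inequality, $\mathcal{T}(\bbP,\hat\bbP^m)$ therefore has variance at most $1/m$. Since $|x^{1/p}-y^{1/p}|\leq|x-y|^{1/p}$,
\begin{align}\label{eq:root}
\big|\mathcal{L}_m(\bbP)-(\bbE\,\mathcal{T}(\bbP,\hat\bbP^m))^{1/p}\big|\leq m^{-1/(2p)}.
\end{align}

\begin{definition}[Capacitated matching number]
For a bipartite graph with nonnegative vertex capacities $\boldsymbol\kappa=(\kappa_u)$, let $\mu(\boldsymbol\kappa)$ be the largest total of nonnegative edge values whose sum at each vertex $u$ is at most $\kappa_u$.
\end{definition}

The function $\mu$ is nondecreasing and $1$-Lipschitz in each capacity. Integer capacities admit an integer optimum, and $\mu(s\one_U)$ is $s$ times the matching number induced on $U$. We use the K\H{o}nig--Egerv\'ary theorem: $\nu(w)$ is the minimum of $\sum_vy_v$ over $y\in[0,1]^V$ with $y_u+y_v\geq w_{uv}$ for all pairs, and in the unweighted case it is the size of a minimum vertex cover.

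\begin{definition}[Laguerre polynomials]
The polynomials $L_j$, of degree $j$, are defined by $(1-z)\sum_{j\geq0}L_j(x)z^j=\exp(-xz/(1-z))$ for $|z|<1$.
\end{definition}

They satisfy $|L_j(x)|\leq e^{x/2}$ for $x\geq0$~\cite{szego}.

\section{Proof of Lemmas and Theorems}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:local}}

We first estimate the indicator that a set is empty. For $a\geq1$ put $z=a/(a+\rho)$, $J=\lceil a(1+a/\rho)\rceil$ and
\[
\pi(\Delta)=(1-z)\sum_{j\leq J}z^jL_j(\rho\Delta).
\]
Since $z^J\leq e^{-a}$, for $\Delta\geq0$ we have $|\pi(\Delta)-e^{-a\Delta}|\leq e^{-a}e^{\rho\Delta/2}$ and $|\pi(\Delta)|\leq e^{\rho\Delta/2}$. Write $\pi(\Delta)=\sum_{j\leq J}\pi_j\binom{\Delta}{j}$. Here $\pi_j$ is the $j$-th forward difference at zero, so $|\pi_j|\leq4^j$. Let $\psi(j)=\pi_j((1-\rho)/\rho)^j$ for $j\leq J$, and $\psi(j)=0$ for $j>J$. Then $|\psi|\leq(4/\rho)^J$ and $\bbE\psi(\mathrm{Bin}(\Delta,\rho))=(1-\rho)^\Delta\pi(\Delta)$. Hence, for every integer $\Delta\geq0$,
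\begin{align}\label{eq:void}
\big|\bbE\psi(\mathrm{Bin}(\Delta,\rho))-\one\{\Delta=0\}\big|\leq3e^{-a}e^{-\rho\Delta/2}.
\end{align}

Call $H\ni v$ a \emph{candidate} if $|H|\leq k$ and every vertex of $H$ is within distance $r$ of $v$ in $\Gamma[H]$. Its interior consists of the vertices at distance less than $r$ from $v$ in $\Gamma[H]$. Let $\partial H$ be the set of neighbors of the interior that lie outside $H$. Then $H\cup\partial H\subset B(v,r)$, and $\partial H=\emptyset$ if and only if $H=B(v,r)$.

Explore $H$ breadth first from $v$, and record whether each newly met neighbor of an interior vertex belongs to $H$. The record determines $H$, and it has $|H|-1$ ones and $|\partial H|$ zeros. So at most $(k+\Delta)^k$ candidates have $|\partial H|=\Delta$.

Write $\phi(H)$ for the value of the rule on $\Gamma[H]$ rooted at $v$, and define
\[
\hat\phi(v)=\sum_{H\text{ candidate}}\phi(H)\,\rho^{-|H|}\,\one\{H\subset S\}\,\psi(|S\cap\partial H|).
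\]
This is computable from $\Gamma[S]$ and depends on $S$ only through $S\cap B(v,r)$. The sets $H$ and $\partial H$ are disjoint, so by~\eqref{eq:void} the bias is at most
\[
3e^{-a}\sum_{\Delta\geq0}(k+\Delta)^ke^{-\rho\Delta/2}.
\]
This is at most $\beta$ for $a=C(k\log(k/\rho)+\log(1/\beta))$. The same count, applied in $\Gamma[S]$, shows that $\hat\phi(v)$ has at most $(J+1)(k+J)^k$ nonzero terms. Each is at most $\rho^{-k}(4/\rho)^J$ in absolute value, which gives the bound $M$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Tameness gives $\sum_v\deg(v)^j\leq j!\,D^{j+1}N$. For an edge $e=uv$ of $\Gamma$, put $d_e=\deg(u)+\deg(v)$ and $x_e(y)=(w_e-y_u-y_v)_+$. Let $y^\lambda$ minimize
\[
F_\lambda(y)=F(y)+\lambda\sum_{e}x_e(y)^2/d_e
\]
over $[0,1]^V$. We have $F_\lambda(y^\lambda)\leq\Phi(\Gamma)\leq2N$ and $\sum_ed_e\leq2D^3N$. By Cauchy--Schwarz, $\sum_ex_e(y^\lambda)\leq\sigma N$ with $\sigma=2\sqrt{D^3/\lambda}$.

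For each edge, raise the potential of one endpoint by $x_e(y^\lambda)$, capping at one. This gives a feasible $z$ with $\|z-y^\lambda\|_2^2\leq\|z-y^\lambda\|_1\leq\sigma N$ and $F(z)\leq\Phi(\Gamma)+2\sigma N$. By~\eqref{eq:strong}, $\|y^\lambda-y^\Gamma\|_2^2\leq6\sigma N/\eps$.

The function $F_\lambda$ is $2\eps$-strongly convex. Its gradient is $(2\eps+2\lambda)$-Lipschitz, because $(\xi_u+\xi_v)^2/d_e\leq\xi_u^2/\deg(u)+\xi_v^2/\deg(v)$. Projected gradient descent from zero with step $1/(2\eps+2\lambda)$ is therefore within $(\lambda/(\lambda+\eps))^j\sqrt N$ of $y^\lambda$ after $j$ steps. Its value at $v$ depends only on $\Gamma[B(v,j+1)]$. Choose $\lambda$ and $j$ to be large enough fixed powers of $D$. Then the iterate has squared distance at most $\gamma\eps^2N/8$ from $y^\Gamma$, so it errs by more than $\eps/2$ on at most $\gamma N/2$ vertices. Take this iterate as the rule $\tilde y$, with $r=j+1$.

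For $\ell\geq1$, the number of walks of length $\ell$ equals $\sum_v\deg(v)\,\bbE_v\prod_{i=1}^{\ell-1}\deg(X_i)$, where $X_i$ is simple random walk from $v$. The measure $\deg$ is stationary, so H\"older's inequality bounds this number by $\sum_v\deg(v)^\ell$. Hence $\sum_v|B(v,2r)|\leq bN$ with $b=(2r+1)!\,D^{2r+1}$. By Markov's inequality, at most $\gamma N/2$ vertices have $|B(v,r)|>k$. \qed

\subsection{Proof of Lemma~\ref{lem:peel}}

Let $c_{i,v}(x)=2^{-i}\one\{x,v\in A_i,\ xv\in E\}$. The true loads after step $i$ are
\[
\Lambda_i(x)=\sum_{j\geq i}\sum_vc_{j,v}(x),\qquad\Lambda_i^U(x)=\sum_{j\geq i}\sum_{v\in U}c_{j,v}(x).
\]
We index the counters in the same way, and drop the index for final values. Thus $\Lambda(x)=\sum_vK(x,v)$. The first increment of either true load is at most one. Each later increment is at most twice the previous one, because the sets $A_i$ shrink. Consequently:
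\begin{quote}
($*$) A final load is at most one, or at most three times its value at the last step that the vertex survived.
\end{quote}

\subsubsection{Degrees}

Given the past, the increments of $\hat\Lambda(x)$ and $\Lambda(x)$ at step $i$ are $s\,\mathrm{Bin}(d,s)$ and $s^2d$, where $s=2^{-i/2}$ and $d$ is determined by the past. Since $\bbE e^{-s\mathrm{Bin}(d,s)}\leq e^{-s^2d/2}$, the process $\exp(\Lambda_i(x)/2-\hat\Lambda_i(x))$ is a supermartingale as the steps proceed. A surviving vertex has $\hat\Lambda_i(x)<1/\gamma$. The maximal inequality and ($*$) therefore give
\[
\Pr\big(\Lambda(x)>6/\gamma+6z\big)\leq e^{-z},\qquad z\geq0.
\]
It follows that
\begin{align}\label{eq:load}
\bbE\Lambda(x)^2\leq(15/\gamma)^2,\qquad\bbE e^{\gamma\Lambda(x)/24}\leq2.
\end{align}
Given $K$, the degree of $x$ in $E'$ is a sum of independent Bernoulli variables with total mean at most $2^{i_0}\Lambda(x)$. Since $e^\theta-1\leq2\theta$ on $[0,1]$, part (1) follows from~\eqref{eq:load}.

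\subsubsection{Errors of the counters}

Define
\[
e(x)=\max_i\Big(|\hat\Lambda_i^U(x)-\Lambda_i^U(x)|+\gamma|\hat\Lambda_i(x)-\Lambda_i(x)|\Big),\qquad\cE=\sum_xe(x).
\]
We claim that $\bbE\cE\leq\gamma N$. All steps reuse the sample $S$ that produced the labels, so we must control the resulting dependence.

Visit the pairs $(i,v)$ in decreasing order of $i$, and in a fixed order of $v$ within each step. At $(i,v)$ reveal whether $v\in R_i$, and if so reveal $S\cap B(v,r)$. The coefficients $c_{i,v}(x)$ are predictable for this filtration. The counter $\hat\Lambda^U(x)$ accumulates the terms $c_{i,v}(x)\xi_{i,v}$, where
\[
\xi_{i,v}=2^{i/2}\one\{v\in R_i\}\hat\phi(v).
\]
If no earlier root lies in $B(v,2r)$, then nothing about $S\cap B(v,r)$ has been revealed, and the conditional mean of $\xi_{i,v}$ is within $\beta$ of $\one_U(v)$. In all cases, its conditional mean is at most $M$ in absolute value, and its conditional variance is at most $2^{i/2}M^2$.

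Put $q=2^{-i_0/2}$. Call $v$ \emph{spoiled} if some root of any step lies in $B(v,2r)$. Since $\sum_{i\geq i_0}2^{-i/2}\leq4q$, the expected number of spoiled vertices is at most $4qbN$.

Split $\hat\Lambda^U_i(x)-\Lambda^U_i(x)$ into a martingale and a drift. The martingale has variance at most $qM^2\bbE\Lambda(x)$. The drift is at all times bounded in absolute value by $\sum_vK(x,v)(\beta+2M\one\{v\text{ spoiled}\})$. Summed over $x$, this bound equals $\sum_v\Lambda(v)(\beta+2M\one\{v\text{ spoiled}\})$. Similarly, $\hat\Lambda_i(x)-\Lambda_i(x)$ is a martingale with variance at most $q\bbE\Lambda(x)$. Doob's inequality, Cauchy--Schwarz and~\eqref{eq:load} give
\[
\frac{\bbE\cE}{N}\leq4M\sqrt{\frac{15q}{\gamma}}+\frac{15\beta}{\gamma}+\frac{30M}{\gamma}\sqrt{4qb}.
\]
By the choices of $\beta$ and $i_0$, each term is at most $\gamma/3$. This proves the claim.

\subsubsection{The matching}

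By ($*$), every vertex has $\Lambda^U(x)\leq3+3e(x)$. Every removed vertex has $\Lambda^U(x)+\gamma\Lambda(x)\geq1-e(x)$. By symmetry of $K$,
\[
\sum_{x\in U}\Lambda(x)=\sum_v\Lambda^U(v)\leq3N+3\cE.
\]
Let $n_U$ be the number of removed vertices in $U$, and let $K(H)$ be the total of $K$ over the edges inside a set $H$. Summing the lower bound over the removed vertices of $U$ gives
\[
n_U\leq2K(U)+3\gamma N+4\cE.
\]
Let $U^\circ=\{x\in U:e(x)\leq1\}$. A vertex of $U\setminus U^\circ$ has $\Lambda^U(x)\leq6e(x)$, so
\begin{align}\label{eq:removed}
n_U\leq2K(U^\circ)+3\gamma N+16\cE.
\end{align}

Condition on the peeling, and thin $E'[U^\circ]$ so that each edge is present independently with probability $K(x,v)/24$. Vertices of $U^\circ$ have $\Lambda^U\leq6$. Hence a given edge is present, and touches no other present edge, with probability at least $K(x,v)/48$. This shows that
\[
\bbE K(U^\circ)\leq48\,\bbE\nu(E'[U]).
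\]
Finally, an edge of $E$ whose endpoints are never removed has $K\geq2^{-i_0}$, and so lies in $E'$. Thus $\nu(E[U])\leq\nu(E'[U])+n_U$. Taking expectations and using~\eqref{eq:removed} gives $\nu(E[U])\leq97\,\bbE\nu(E'[U])+19\gamma N$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

It suffices to achieve error $8\eps N$ when $1/\eps\geq3$ is an integer. Put
\[
T=20000\eps^{-6},\quad\rho=\frac1{300Tt},\quad\beta=\frac{\gamma^2}{45},\quad D_0=Ct\eps^{-6},\quad D_{j+1}=\exp^{(3)}(D_j).
\]
The constant in $D_0$ is large, so that in particular $D_0\geq\max\{1/\beta,1/\rho\}$. The hypothesis on $N$ ensures $N\geq D_{T+1}$.

\subsubsection{The estimator}

Start from $\Gamma_0=\emptyset$. In round $j=0,\ldots,T-1$, take $r,b,k,\tilde y$ from Lemma~\ref{lem:potential} with $D=D_j$, and take $M$ from Lemma~\ref{lem:local}. Let $i_0$ be the least integer that satisfies the condition of Lemma~\ref{lem:peel}(2) and $4\cdot2^{-i_0/2}\leq\rho$. Then $2^{i_0}\leq\exp\exp(D_j^C)\leq N$.

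For each pair $\theta_1,\theta_2\in\{0,\eps,\ldots,1\}$, let
\begin{align*}
E&=\{uv:\ w_{uv}\geq\theta_1+\theta_2+4\eps\},\\
U&=\bigcup_{\ell=1,2}\{v\in V_\ell:\ |B(v,r)|\leq k,\ \tilde y(v)\leq\theta_\ell+\eps/2\},
\end{align*}
with balls taken in $\Gamma_j$. Run the peeling procedure for each pair. Each round uses a fresh $\rho$-sample and fresh roots, shared by its pairs. Let $\Gamma_{j+1}$ be the union of $\Gamma_j$ and the resulting graphs $E'$, of which there are at most $2\eps^{-2}$.

At the end, draw one more $\rho$-sample. Apply Lemma~\ref{lem:local} to $\Gamma_T$ and the rule $\tilde y$ for $D_T$, and output the sum of the estimates over $v$.

All samples and roots can be drawn in advance. Their union $\Omega$ has expected size at most $(2T+1)\rho N$, so $|\Omega|\leq N/t$ with probability at least $0.99$. Otherwise we read nothing and output zero. By induction on $j$, the graph $\Gamma_j[\Omega]$ is computable from the weights inside $\Omega$. Indeed, it determines all labels of round $j$, and the counters of a vertex depend only on the roots and on its weights to them. Hence the output is computable as well.

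\subsubsection{Tameness}

The degree in $\Gamma_{j+1}$ is at most a sum of $2T\eps^{-2}$ degrees to which Lemma~\ref{lem:peel}(1) applies. Also $96T\eps^{-2}2^{i_0}/\gamma\leq D_{j+1}$ for every value of $i_0$ used so far. By convexity, $\bbE\exp(\deg_{\Gamma_{j+1}}(v)/D_{j+1})\leq2$. So $\Gamma_{j+1}$ fails to be $D_{j+1}$-tame with probability at most $2/D_{j+1}\leq1/(100T)$. With probability at least $0.99$, every $\Gamma_j$ is $D_j$-tame.

\subsubsection{Progress}

Call $\Gamma$ \emph{adequate} if $\nu(w)\leq\Phi(\Gamma)+5\eps N$. Adding edges preserves adequacy. Condition on the rounds before round $j$, suppose that $\Gamma_j$ is $D_j$-tame but not adequate, and write $y=y^{\Gamma_j}$.

The sum of $w_{uv}-y_u-y_v$ over an optimal matching exceeds $5\eps N$. It has at most $N/2$ terms, each at most one, so at least $2\eps N$ terms are at least $6\eps$. Round the potentials of their endpoints up to multiples of $\eps$. Some pair $(\theta_1,\theta_2)$ occurs for at least $\eps^3N$ of these edges. For this pair, those edges lie in $E$, and their endpoints lie in $U$ unless they lie in the set $Z$ of Lemma~\ref{lem:potential}. Thus $\nu(E[U])\geq(\eps^3-\gamma)N$, and Lemma~\ref{lem:peel} gives
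\[
\bbE\,\nu(E'[U\setminus Z])\geq\frac{(\eps^3-20\gamma)N}{97}-\gamma N=\frac{\eps^3N}{194}.
\]

Every edge of $E'[U\setminus Z]$ has $w_{uv}\geq y_u+y_v+2\eps$, whereas $y^{\Gamma_{j+1}}$ satisfies its constraint. Each edge in a matching of such edges therefore contributes at least $2\eps^2$ to $\|y^{\Gamma_{j+1}}-y\|_2^2$. By~\eqref{eq:strong}, the conditional expected increase of $\Phi$ is at least $\eps^6N/97$.

Since $\Phi$ is nondecreasing and at most $2N$, the expected number of tame, inadequate rounds is at most $194\eps^{-6}$. If all the graphs are tame and $\Gamma_T$ is inadequate, that number is $T$. This has probability at most $0.01$.

\subsubsection{The final estimate}

Suppose that $\Gamma_T$ is tame and adequate. The K\H{o}nig--Egerv\'ary theorem gives $\Phi(\Gamma_T)\leq\nu(w)+\eps N$, so
\[
\Big|\sum_vy_v^{\Gamma_T}-\nu(w)\Big|\leq6\eps N.
\]
By Lemmas~\ref{lem:local} and~\ref{lem:potential}, the mean of the output is within $(\eps/2+\gamma+\beta)N\leq\eps N$ of this sum. Estimates at vertices more than $2r$ apart are independent, so the variance of the output is at most $M^2bN$. Since $N\geq D_{T+1}\geq100M^2b/\eps^2$, the output is within $\eps N$ of its mean with probability at least $0.99$. The total failure probability is at most $0.04$. \qed

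\subsection{Proof of Lemma~\ref{lem:compose}}

The size and the number of active vertices follow by counting. A set of fewer than $kk'$ vertices meets fewer than $k$ copies in $k'$ or more vertices. Its pattern in the remaining copies is independent of the outer activities. Hence the composition has order $kk'$.

For the leak, write the two laws of the observation of one copy as $(1-\tau)O+\tau O_0$ and $(1-\tau)O+\tau O_1$. The whole observation can then be simulated from the activities of a $\tau$-sample of the outer vertices. These have the same law in both states unless the sample has at least $k$ vertices, which has probability at most $(2g\tau)^k$.

It remains to study the matchings. Let $\nu_u,\kappa_u$ be the values of $\nu,\kappa$ in copy $u$, and let $\mu$ be the capacitated matching number of the full outer graph. We claim that the composition satisfies
\begin{align}\label{eq:identities}
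\nu=\sum_{u\in X\cup Y}\nu_u+\mu(\boldsymbol\kappa),\qquad\kappa=\sum_{u\in X}\kappa_u-\mu(\boldsymbol\kappa).
\end{align}

Take in each copy a maximum matching that leaves $\kappa_u$ ports free, and join the free ports according to an integer optimum for $\mu$. This proves ``$\geq$'' in the first identity. Conversely, suppose that a matching uses $j_u$ ports of copy $u$ for edges between copies. Augment its part inside copy $u$ to a maximum matching of that copy. Each augmenting path covers at most one new port, because the ports lie on one side. So that part has at most $\nu_u-(j_u-\kappa_u)_+$ edges. Deleting at most $\sum_u(j_u-\kappa_u)_+$ edges between copies leaves a feasible solution for $\mu$. This proves the first identity.

The maximum matching constructed above gives ``$\geq$'' in the second identity. For the converse, add a vertex to $Y$, adjacent to all of $X$, whose copy consists of $\kappa$ isolated active ports. The enlarged graph has a matching of size $\nu+\kappa$. The first identity, whose proof did not need the copies to be alike, bounds this by $\sum_u\nu_u+\sum_{u\in X}\kappa_u$. This proves~\eqref{eq:identities}.

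The right side of the second identity is $1$-Lipschitz in each $\kappa_u$. At the ideal capacities $s\one\{u\text{ active}\}$, it equals $s(a-\nu_{\rm out})$, where $\nu_{\rm out}$ is the active matching number of $\cS$. Hence, in each state,
\[
\bbE|\kappa-s(a-\nu_{\rm out})|\leq2g\zeta s.
\]
Since $\cS$ is $\eta$-sharp, the composition supplies $as$ with error $\zeta^*$. Finally, $\nu+\kappa=\sum_u\nu_u+\sum_{u\in X}\kappa_u$ has the same mean in both states, because exactly $a$ outer vertices on each side are active. So $\bbE_1\nu-\bbE_0\nu=\bbE_0\kappa-\bbE_1\kappa\geq(1-2\zeta^*)as$. \qed

\subsection{Proof of Lemma~\ref{lem:boost}}

We apply two product constructions. Each uses independent draws $(A_i,B_i)$, $1\leq i\leq\ell$, from the same state of the current switch. In each, the activity of a new vertex depends on one old vertex per draw. Fewer than $k$ new vertices thus involve fewer than $k$ old vertices in every draw, so both constructions preserve the order.

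\subsubsection{Sharpening}

Let $\theta=\bbE_0\nu/a$. Take sides $X^\ell,Y^\ell$ and active sets $\prod_iA_i,\prod_iB_i$. Join $x$ to $y$ if $x_iy_i\in E$ for at least $(\theta+\delta/2)\ell$ indices $i$.

In state $1$, extend a maximum matching of each draw to a bijection $\pi_i:A_i\to B_i$. For a uniformly random active $x$, the indicators $\one\{x_i\pi_i(x_i)\in E\}$ are independent with mean at least $\theta+\delta$, where the randomness includes the draws. By Hoeffding's inequality, the product bijection uses an edge with probability at least $1-e^{-\ell\delta^2/2}$.

In state $0$, let $H_i$ be a minimum vertex cover of draw $i$, chosen by a fixed rule. Put $\theta_X=\bbE|H_i\cap A_i|/a$ and $\theta_Y=\bbE|H_i\cap B_i|/a$, so that $\theta_X+\theta_Y=\theta$. Take the active $x$ with $x_i\in H_i$ for at least $(\theta_X+\delta/4)\ell$ indices, and the active $y$ with $y_i\in H_i$ for at least $(\theta_Y+\delta/4)\ell$ indices. These vertices cover all active edges. By Hoeffding's inequality, their expected number is at most $2e^{-\ell\delta^2/8}a^\ell$.

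For $\ell$ large in terms of $\delta$ and $\eta$, the new switch is therefore $\eta$-sharp. Its density lies in $[9^{-\ell},1/2]$.

\subsubsection{Restoring the density}

Rename the sharpened switch $(X,Y,E)$, with parameters $g,a$ and density $\alpha$, and now let $\ell=\lfloor1/\alpha\rfloor$. Both new sides are copies of $(X\sqcup Y)^\ell$. Coordinate $i$ of a tuple is called active if it lies in $A_i\cup B_i$. A left tuple is active if it has exactly one active coordinate and that coordinate lies in $X$. A right tuple is active if it has exactly one active coordinate and that coordinate lies in $Y$. Join a left tuple $x$ to a right tuple $y$ if they differ in exactly one coordinate $i$, with $x_i\in X$, $y_i\in Y$ and $x_iy_i\in E$.

Each side has exactly $\ell a(2g-2a)^{\ell-1}$ active tuples. The density is
\[
\tfrac12\ell\alpha(1-\alpha)^{\ell-1}\in\Big[\frac1{3e},\frac12\Big]\subset\Big[\frac19,\frac12\Big].
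\]
If two active tuples are joined, the coordinate where they differ must be the active coordinate of both. The active graph is thus the disjoint union, over $i$, of $(2g-2a)^{\ell-1}$ copies of $E[A_i\cup B_i]$. Hence the expected fraction of matched active vertices is unchanged in each state, and the switch remains $\eta$-sharp.

Both exponents $\ell$ are bounded in terms of $\delta$ and $\eta$. The original size is at least two, so the size bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

Let $\cS_0$ be the basic switch. Suppose that $\cS_i$ is $\frac1{76}$-sharp with size $g_i$, order $k_i$ and density in $[1/9,1/2]$. Apply Lemma~\ref{lem:compose} to $\cS_i\circ\cS_i$ with $\Pi=X$. Here $\zeta^*\leq19/76=1/4$, so the composition has gap at least $1/36$. It has size $2g_i^2$, order $k_i^2$ and the same density as $\cS_i$. Lemma~\ref{lem:boost} turns it into a $\frac1{76}$-sharp switch $\cS_{i+1}$. By induction, for a universal $C_1\geq2$,
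\[
k_i=2^{2^i},\qquad\log g_i\leq C_1^i.
\]

One more application of Lemma~\ref{lem:boost} makes $\cS_i$ $\eta$-sharp, with size at most $\exp(C_\eta C_1^i)$. Take the largest $i$ for which this is at most $G$. Then $2^i\geq(\log G/(C_\eta C_1))^{1/\log_2C_1}$. The theorem follows with $c=1/(2\log_2C_1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $c$ be the constant of Theorem~\ref{thm:order}. Define $L_R=2\log N$ and $L_{j-1}=4(\log L_j)^{1/c}$ for $j=R,\ldots,1$. For $j<R$, the number $L_j$ is of order $(\log^{(R+1-j)}N)^{1/c}$, and in particular tends to infinity.

For $1\leq j\leq R$, let $\mathcal{O}_j$ be the switch of Theorem~\ref{thm:order} with $\eta=18^{-R}$ and $G=e^{L_{j-1}/4}$. Its order is at least $L_j$. Let $\mathcal{H}_0$ be the basic switch with $\Pi=X$, and let $\mathcal{H}_j=\mathcal{O}_j\circ\mathcal{H}_{j-1}$.

Put $\rho=Q/\log^{(R-1)}N$. We show that $\mathcal{H}_j$ has leak at most $e^{-L_j}$ at rate $\rho$. The basic switch has four vertices and order two, so its leak is at most $6\rho^2$. This is at most $e^{-L_0}$, because $\log(1/\rho)\sim\log^{(R)}N\gg L_0$. For the induction step, Lemma~\ref{lem:compose} bounds the leak of $\mathcal{H}_j$ by
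\[
\big(2e^{-3L_{j-1}/4}\big)^{L_j}\leq e^{-L_j}.
\]

The supply errors satisfy $\zeta_0=0$ and $\zeta_j\leq\eta+18\zeta_{j-1}$, so $\zeta_R\leq1/17$. The ratio of the supply to the number of active vertices per side starts at one. At each level it is multiplied by half the density of $\mathcal{O}_j$, which is at least $1/18$. By Lemma~\ref{lem:compose}, $\mathcal{H}_R$ has gap at least $18^{-R}/2$. Its density is $1/2$, and its size is $g_R=\exp(O(L_{R-1}))=N^{o(1)}$.

Take the disjoint union of $\lfloor N/g_R\rfloor$ copies of $\mathcal{H}_R$, drawn independently from the same state. The density and the gap are unchanged, and $\nu/a$ concentrates by Hoeffding's inequality. The leak is at most $Ne^{-L_R}=1/N$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Proof of feasibility}

Let $0<\delta<1/2$ be the reciprocal of an integer, and put $k=\delta^{-3}$. Let $\hat\bbP^m$ and $\tilde\bbP$ be the empirical measures of independent samples $Y_1,\ldots,Y_m$ and $X_1,\ldots,X_{km}$ from $\bbP$. We first replace $\bbP$ by $\tilde\bbP$. By Kantorovich duality, for every law $\bbQ$,
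\[
\mathcal{T}(\bbQ,\hat\bbP^m)=\max_{z\in[0,1]^m}\Big\{\int f_z\,d\bbQ+\frac1m\sum_jz_j\Big\},\qquad f_z(x)=\min_j\big(d(x,Y_j)^p-z_j\big).
\]
The restriction to $[0,1]^m$ is harmless, because optimal potentials can be chosen with oscillation at most one. The functions $f_z$ take values in $[-1,1]$, and they have a uniform $\delta$-net of size at most $(2/\delta)^m$. Hoeffding's maximal inequality gives
\[
\bbE\big|\mathcal{T}(\tilde\bbP,\hat\bbP^m)-\mathcal{T}(\bbP,\hat\bbP^m)\big|\leq2\delta+\sqrt{2\log(4/\delta)/k}\leq C\delta.
\]

Form a complete bipartite graph with the $X_i$ on one side, $k$ copies of each $Y_j$ on the other, and weights $w=1-d^p$. It has $N=2km$ vertices, and $\mathcal{T}(\tilde\bbP,\hat\bbP^m)=1-\nu(w)/(km)$.

Let $h_0=\lceil C\delta^{-6}\rceil$ be the height in Theorem~\ref{thm:upper} at accuracy $\delta$. If $m\leq n\log^{(h_0+1)}n$ and $n$ is large, then $t=N/n\leq\log^{(h_0)}N$, so that theorem applies. Its random vertex set is independent of the data and involves at most $n$ of the variables $X_i,Y_j$. These are i.i.d., so we may use our $n$ samples in their place. The other variables appear only in the analysis.

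Let $\hat{\mathcal{T}}$ be $1-\hat\nu/(km)$, clipped to $[0,1]$. Combine Theorem~\ref{thm:upper}, Markov's inequality and the variance bound of Appendix~\ref{app:def}. With probability at least $0.8$,
\[
|\hat{\mathcal{T}}-\bbE\mathcal{T}(\bbP,\hat\bbP^m)|\leq C\delta.
\]
By~\eqref{eq:root}, the forecast $\hat{\mathcal{T}}^{1/p}$ then errs by at most $(C\delta)^{1/p}+m^{-1/(2p)}$. Choosing $\delta$ to be a small constant multiple of $(\eps/2)^p$ proves part (1).

\subsubsection{Proof of infeasibility}

Let $R=\lfloor\log_{18}(1/(25p\eps))\rfloor$. Since $\log18<3$, for small $\eps$ we have $R-1\geq\lfloor\frac13\log(1/\eps)\rfloor\geq1$. We may therefore assume $m\geq n\log^{(R-1)}n$, which implies $n\leq2m/\log^{(R-1)}m$ for large $n$.

Fix an integer $s$, large in terms of $R$. Take the switch of Theorem~\ref{thm:lower} with $N=\lfloor m/s\rfloor$ and $Q=5s$. On the set $(X\cup Y)\times\{1,\ldots,s\}$, let two distinct points have $d^p=1/2$ if their first coordinates are adjacent, and $d^p=1$ otherwise. Both $d$ and $d^p$ are metrics. Let $\bbP$ be uniform on the $m'=2as=(1-o(1))m$ points whose first coordinate is active.

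We compute the learning curve at $m'$. Each atom $z$ of $\bbP$ receives a count $N_z$ of mean one. Its \emph{excess} $(N_z-1)_+$ and its \emph{deficit} $(1-N_z)_+$ both have mean $\omega=(1-1/m')^{m'}=e^{-1}+o(1)$. Because $d^p$ is a metric, an optimal plan moves only excesses to deficits. A unit of mass costs $1/2$ along an edge and $1$ otherwise. Hence
\[
m'\,\mathcal{T}(\bbP,\hat\bbP^{m'})=\sum_z(N_z-1)_+-\tfrac12(\mu_1+\mu_2).
\]
Here $\mu_1$ is the capacitated matching number in which a vertex of $X$ has the total excess of its $s$ atoms as its capacity, and a vertex of $Y$ has their total deficit. In $\mu_2$ the roles are reversed.

Multinomial counts are negatively associated~\cite{jp}. So the capacity of each active vertex has mean $\omega s$ and variance at most $s$. It follows that $\bbE|\mu_i-\omega s\nu|\leq2a\sqrt s$. Passing from $m'$ to $m$ samples changes the expected cost by at most $1-m'/m$. For every active set we obtain
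\[
\Big|\bbE\,\mathcal{T}(\bbP,\hat\bbP^m)-e^{-1}\Big(1-\frac{\nu}{2a}\Big)\Big|\leq s^{-1/2}+o(1).
\]
Now use Theorem~\ref{thm:lower}(1), equation~\eqref{eq:root}, and the fact that $x^{1/p}$ has slope at least $1/p$ on $[0,1]$. For large $s$, the values of $\mathcal{L}_m(\bbP)$ in the two states lie, with probability $1-o(1)$, in two fixed intervals at distance at least $18^{-R}/(12p)>2\eps$. A successful forecast would thus identify the state with probability $2/3-o(1)$.

Finally, we simulate the data. Give each vertex an independent Poisson count of mean $n/a$, and inspect the vertices whose count is positive. Keep the active ones with multiplicity, put them in random order, and attach uniform second coordinates. This yields a $\mathrm{Poisson}(2n)$ number of independent samples from $\bbP$, and hence at least $n$ with probability $1-o(1)$. The inspection rate is at most $n/a\leq Q/\log^{(R-1)}N$. By Theorem~\ref{thm:lower}(2), the laws of the $n$ samples in the two states are $o(1)$ apart in total variation. This is a contradiction. \qed

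\subsection{Proof of Theorem~\ref{thm:emd}}\label{app:emd}

For the upper bound, take $m=\lceil400N/\eps^2\rceil$. On $N$ points, each empirical measure has expected total variation error at most $\frac12\sqrt{N/m}$. Hence $W_1(\hat\bbP^m,\hat\bbQ^m)$ is within $\eps/2$ of $W_1(\bbP,\bbQ)$ with probability at least $0.9$. This empirical distance equals $1-\nu(w)/m$ for the graph on the $2m$ sample points with $w=1-d$.

Let $h_0$ be the height in Theorem~\ref{thm:upper} at accuracy $\eps/4$, and put $t=(2m/N)\log^{(h_0+1)}N$. For large $N$ we have $t\leq\log^{(h_0)}(2m)$. So, with probability at least $0.9$, that theorem estimates the empirical distance within $\eps/2$. It reads at most $N/\log^{(h_0+1)}N$ of the sample points, and only those need to be drawn.

For the lower bound, take $R=\lfloor\log_{18}(1/(25\eps))\rfloor$, and apply Theorem~\ref{thm:lower} with $\lfloor N/2\rfloor$ in place of $N$ and $Q=10$. On $X\cup Y$, let adjacent vertices be at distance $1/2$ and other distinct vertices at distance $1$. Let $\bbP$ and $\bbQ$ be uniform on $A$ and $B$. Then
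\[
W_1(\bbP,\bbQ)=1-\frac{\nu}{2a}.
\]
In the two states, this concentrates at values at least $18^{-R}/4>2\eps$ apart. Suppose that $n\leq N/\log^{(R-1)}N$; by monotonicity we may take the largest such $n$. As above, $n$ samples from each law can be simulated, except with probability $o(1)$, by inspecting vertices at rate at most $2n/a\leq Q/\log^{(R-1)}\lfloor N/2\rfloor$. The two states are then indistinguishable, so no estimator succeeds. Since $R-1\geq\lfloor\frac13\log(1/\eps)\rfloor$ for small $\eps$, the theorem follows. \qed

\end{document}
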